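# A CONVERSE TO THE SUFFICIENCY THEOREM FOR PSEUDO-CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian showed that a Kuhn-Tucker point is optimal when the objective is pseudo-convex and the constraints are quasi-convex, and suggested that no weaker hypotheses would do. We prove a coordinate-free form of this suggestion. Take any class of objectives and any class of constraints, differentiable on a connected open subset of $E^m$, $m\ge3$. Suppose that each point is strictly preferred to each other point by some objective, and that $C^1$ equality constraints are available with a dense set of normals at every point. Then the Kuhn-Tucker conditions are sufficient for all programs drawn from these classes, with all right-hand sides, if and only if a single $C^1$ change of variables makes every objective pseudo-convex and every constraint quasi-convex. Both notions are taken in gradient form, since the new domain need not be convex. The change of variables is unique up to a projective transformation. The theorem is false for $m=2$.

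## 1. Introduction

Let $D$ be a nonempty connected open set in the Euclidean space $E^m$, and let $\Theta$ and $G$ be arbitrary sets of differentiable functions on $D$. We consider all programs

$$\min_{x\in D}\{\theta(x)\mid g_i(x)\le b_i,\ i=1,\dots,n\},\qquad \theta\in\Theta,\quad g_i\in G,\tag{1.1}$$

with $n\ge0$ and real $b_i$. A feasible $x$ is a *Kuhn-Tucker point* if, for some $y_i\ge0$,

$$\nabla\theta(x)+\sum y_i\nabla g_i(x)=0,\qquad y_i(g_i(x)-b_i)=0.\tag{1.2}$$

Call the pair $(\Theta,G)$ *sufficient* if every Kuhn-Tucker point of every program (1.1) is a global solution.

A differentiable $f$ is *pseudo-convex* on an open set $\Omega$ if, for $x,z\in\Omega$,

$$f(z)<f(x)\quad\text{implies}\quad\nabla f(x)\cdot(z-x)<0,\tag{1.3}$$

and *quasi-convex* if

$$f(z)\le f(x)\quad\text{implies}\quad\nabla f(x)\cdot(z-x)\le0.\tag{1.4}$$

We do not require $\Omega$ to be convex. When it is, (1.4) is equivalent to convexity of the sublevel sets.

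Mangasarian [12, Theorem 1] proved that the pseudo-convex and quasi-convex functions form a sufficient pair. In [12, §3] he suggested that these are the weakest possible hypotheses. If both classes must contain the linear functions, this is elementary. Without some such requirement it is false, because sufficiency survives a nonlinear change of variables while (1.3) and (1.4) do not [5]. Other sufficient pairs come from geodesic convexity [16] and from Hanson's invexity [8], which replaces $z-x$ by an arbitrary *kernel* $\eta(z,x)$. The substantial question is therefore which sufficient pairs differ from Mangasarian's by more than a choice of coordinates.

We show that, for $m\ge3$, none goes beyond his if it can handle enough equality constraints. An equation $h=b$ can be used in (1.1) when $h$ and $-h$ both belong to $G$. Let $H$ be the set of such $h$ that are of class $C^1$. Our assumptions are:

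**(A)** For any distinct $x,z\in D$, some $\theta\in\Theta$ has $\theta(z)<\theta(x)$.

**(B)** For each $x\in D$, the directions of the nonzero gradients $\nabla h(x)$, $h\in H$, are dense in the unit sphere.

Both are independent of coordinates, and Mangasarian's pair satisfies both. The main result, Theorem 2, states that *for $m\ge3$, a pair satisfying (A) and (B) is sufficient if and only if one $C^1$ diffeomorphism makes all of $\Theta$ pseudo-convex and all of $G$ quasi-convex.* The classes need not be closed under any operation, and no lines or metric are given. The straight lines are recovered from sufficiency.

Theorem 1 is the underlying rigidity statement for kernels. Theorem 3 shows that, under (A) and (B), Wolfe's weak duality characterizes convexity in the same way.

Earlier converses of the sufficiency theorem [13], [1], [14] produce a kernel, but give it no geometric structure. Programs obtainable from convex ones by a change of variables are studied in [9]. Recent global normal forms [2] concern a single function satisfying a gradient inequality. The closest geometric results are Cartan's axiom of planes [4], the rigidity results for Hadamard manifolds in [11], and the embedding theorems for spaces with lines and planes [3], [6]. These start from a metric or from an axiomatic system of lines. Here we must prove that lines exist, that they do not branch, and that the coordinates which straighten them are differentiable and globally defined.

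## 2. Properties of sufficient pairs and applications

Write $\langle v\rangle=v/|v|$ for $v\ne0$. Write $u\sim v$ if $u=\lambda v$ for some $\lambda>0$. The Jacobian matrix of $\varphi$ is $J_\varphi$, and $\hat\varphi=(1,\varphi)$. Besides standard theorems of analysis and invariance of domain, we use two published results.

**(P)** A continuous injection from a connected open subset of real projective $k$-space into that space, $k\ge2$, which takes collinear triples to collinear triples, is the restriction of a projective transformation [17].

**(F)** A point in the convex hull of a connected subset of $E^k$ is a convex combination of at most $k$ of its points (Fenchel and Bunt; see [7]).

For a map between small caps of spheres, (P) gives the form $u\mapsto\langle Mu\rangle$, where $M$ is nonsingular and unique up to a positive factor.

**PROPERTY 0.** *Let $(\Theta,G)$ be sufficient and satisfy (A). For $z\ne x$ there is a unit vector $\eta(z,x)$ such that, for all $g\in G$,*

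$$g(z)\le g(x)\quad\text{implies}\quad\nabla g(x)\cdot\eta(z,x)\le0.\tag{2.1}$$

*Proof.* Let $C(z,x)$ be the convex cone, including $0$, generated by the gradients $\nabla g(x)$ with $g(z)\le g(x)$. Taking $b_i=g_i(x)$ in (1.1), we see that

$$\theta(z)<\theta(x)\quad\text{implies}\quad-\nabla\theta(x)\notin C(z,x).\tag{2.2}$$

By (A) the cone is not all of $E^m$, so it lies in a closed half-space. ∎

From here through Theorem 1 we assume only that $m\ge3$, and that $H=-H$ is a family of $C^1$ functions satisfying (B) and (2.1). Put $\eta(x,x)=0$. For $h\in H$,

$$\pm\nabla h(x)\cdot\eta(z,x)>0\quad\text{implies}\quad\pm(h(z)-h(x))>0.\tag{2.3}$$

By (B), any solvable finite system of strict homogeneous linear inequalities has a solution of the form $\nabla h(x)$. In particular, for distinct unit vectors $u,w$ there is an $h$ with $\nabla h(x)\cdot u>0>\nabla h(x)\cdot w$. Hence $H$ determines $\eta$ uniquely.

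Fix a point $x^0\in D$.

**PROPERTY 1.** (a) *The kernel is continuous where $z\ne x$.*

(b) *As distinct points $p,q$ tend to $x^0$, we have $\eta(q,p)-\langle q-p\rangle\to0$.*

(c) *Given $\varepsilon>0$, for all $a,p,q$ in a sufficiently small ball about $x^0$ and all unit vectors $\xi$,*

$$\xi\cdot\eta(p,a)\ge0>\xi\cdot\eta(q,a)\quad\text{implies}\quad\xi\cdot(q-p)\le\varepsilon|q-p|.\tag{2.4}$$

*Proof.* (a) Suppose $(z_j,x_j)\to(z,x)$ and $\eta(z_j,x_j)\to w\ne\eta(z,x)$. Choose $h$ with $\nabla h(x)\cdot\eta(z,x)>0>\nabla h(x)\cdot w$. By (2.3), $h(z)>h(x)$, while $h(z_j)<h(x_j)$ for large $j$. This is impossible.

(b) Suppose $\langle q_j-p_j\rangle\to u$ and $\eta(q_j,p_j)\to w\ne u$. Choose $h$ with $\nabla h(x^0)\cdot u>0>\nabla h(x^0)\cdot w$. For large $j$ the mean value theorem gives $h(q_j)>h(p_j)$, and (2.3) gives the reverse.

(c) We first claim that, in a small ball and for all $h\in H$ at once,

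$$|\langle\nabla h(a)\rangle-\langle\nabla h(r)\rangle|\le\varepsilon\tag{2.5}$$

whenever both gradients are nonzero. Otherwise there are $h_j\in H$ and $a_j,r_j\to x^0$ at which the unit gradients tend to distinct limits $u,w$. By symmetry we may assume $h_j(a_j)\ge h_j(r_j)$. By (b), some $z$ has $u\cdot\eta(z,x^0)>0>w\cdot\eta(z,x^0)$. For large $j$, (a) and (2.3) give $h_j(a_j)<h_j(z)<h_j(r_j)$, a contradiction.

If $p=a$, (2.4) follows from (b). Otherwise choose $h$ such that $\xi_1=\langle\nabla h(a)\rangle$ is as near $\xi$ as we please and $\xi_1\cdot\eta(p,a)>0>\xi_1\cdot\eta(q,a)$. Then $h(p)>h(q)$, so $\nabla h(r)\cdot(q-p)<0$ at some $r$ on the segment from $p$ to $q$. By (2.5), $\xi_1\cdot(q-p)\le\varepsilon|q-p|$. Let $\xi_1\to\xi$. ∎

The next property says that the points seen from $a$ in a given direction cannot spread sideways. It is the first use of $m\ge3$.

**PROPERTY 2.** *Let $0<\delta<1$. For $a,p,q$ sufficiently near $x^0$, if $\eta(p,a)$ and $\eta(q,a)$ are multiples of a unit vector $v$, then*

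$$|\pi(q-p)|\le\delta|q-p|,$$

*where $\pi$ is the orthogonal projection onto $v^\perp$.*

*Proof.* Choose $0<\varepsilon<1/3$ with $2\arcsin2\varepsilon<\arctan(\delta/2)$. Let $B$ be a ball of radius $R$ about $x^0$ on which (2.4) holds and the difference in Property 1(b) has norm at most $\varepsilon$. Take $a,p,q$ at distance less than $R/10$ from $x^0$. Put

$$Z=\{r\in B\mid\pi\eta(r,a)=0\}.$$

Let $r\in B\setminus Z$ and $\sigma=\pi\eta(r,a)$. For $z\in Z$, apply (2.4) to $z,r$ and all unit $\xi\perp v$ with $\xi\cdot\sigma<0$. It follows that $\pi(r-z)$ is within distance $\varepsilon|r-z|$ of the ray through $\sigma$. Therefore

$$|\pi(r-z)|\ge\tfrac12|r-z|\quad\text{implies}\quad\angle(\pi(r-z),\sigma)\le\arcsin2\varepsilon.\tag{2.6}$$

Suppose that $p,q\in Z$ violate the conclusion, and let $s=|q-p|$. Choose a unit vector $w$ orthogonal to $v$ and $q-p$, and put $r=p+2sw$. Then

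$$\pi(r-p)=2sw,\qquad\pi(r-q)=2sw-\pi(q-p).$$

Both satisfy the hypothesis of (2.6), and the angle between them exceeds $\arctan(\delta/2)$. Hence $r\in Z$.

Repeat the argument with $r$ in place of $q$. As long as they remain in $B$, we obtain points $r_k\in Z$ with $r_k-p\perp v$ and $|r_k-p|=2^ks$. We can continue until $0.4R\le2^ks<0.8R$. But every $z\in Z$ satisfies $|\pi(z-a)|\le\varepsilon|z-a|$. Thus

$$0.4R\le|\pi(r_k-p)|\le\varepsilon(|r_k-a|+|p-a|)\le1.2\,\varepsilon R,$$

contrary to $\varepsilon<1/3$. ∎

Say that $r$ is *between* $p$ and $q$ if, for every $h\in H$, the number $h(r)$ lies in the closed interval with ends $h(p)$ and $h(q)$. This relation is preserved under limits.

**PROPERTY 3.** *Let $p\ne q$.*

(a) *If $r\ne p$ is between $p$ and $q$, then $\eta(r,p)=\eta(q,p)$.*

(b) *If $r$ is between $p$ and $q$, and $\eta(p,a),\eta(q,a)$ are nonzero and not opposite, then $\eta(r,a)$ is a nonnegative combination of them.*

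(c) *If $p,q$ are sufficiently near $x^0$, they are joined by a path of points between them, all within distance $|p-q|$ of $q$.*

(d) *If $b,p,q$ are sufficiently near $x^0$ and $\eta(p,b)=\eta(q,b)$, then one of $p,q$ is between $b$ and the other.*

*Proof.* If (a) failed, (B) and (2.3) would give an $h$ with $h(r)>h(p)>h(q)$. If (b) failed, strict separation would give an $h$ with $h(p),h(q)>h(a)>h(r)$.

For (c), use Peano's theorem to solve $\dot\gamma=\eta(q,\gamma)$, $\gamma(0)=p$. By Property 1(b), $|\gamma-q|$ decreases at rate at least $1/2$. The solution therefore continues until it reaches $q$, in finite time. By (2.1) for $\pm h$, the quantity $(h(\gamma)-h(q))^2$ is nonincreasing. So $h(\gamma)$ stays between $h(p)$ and $h(q)$.

For (d), call the common vector $v$. We may assume $0<v\cdot(p-b)\le v\cdot(q-b)$. The path from $b$ to $q$ given by (c) contains a point $r$ with $v\cdot(r-p)=0$. By (a), $\eta(r,b)=v$. Property 2 now gives $r=p$. ∎

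We next construct coordinates by observing each point from two fixed places.

**PROPERTY 4.** *There is a homeomorphism $\varphi$ of a neighborhood $U$ of $x^0$ onto an open ball, and a continuous nonsingular matrix $A(p)$, such that*

$$\eta(q,p)\sim A(p)(\varphi(q)-\varphi(p)),\qquad p,q\in U.\tag{2.7}$$

*Proof.* Take $x^0=0$ and fix small $\varepsilon,\delta$. Let $a=-se_1$, $b=-se_2$, $c=-se_3$, where the $e_i$ are coordinate vectors and $s>0$ is so small that Properties 1–3 apply. Near $0$, the maps

$$\alpha=\eta(\cdot,a),\qquad\beta=\eta(\cdot,b),\qquad\chi=\eta(\cdot,c)$$

are close to $e_1,e_2,e_3$ respectively. The vector $e=\eta(b,a)$ is close to $\langle e_1-e_2\rangle$.

*Step 1: a reference surface.* Choose a unit vector $\xi\perp\chi(0)$ close to $\langle e_1+e_2\rangle$. Let $\Sigma$ be the set of $p$ near $0$ with $\xi\cdot\chi(p)=0$.

By Property 2, $\chi$ is injective near $0$ on each hyperplane orthogonal to $e_3$. By invariance of domain it is an open map into the sphere. Thus each point of $\Sigma$ is a limit of points where $\xi\cdot\chi<0$, and (2.4) gives

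$$|\xi\cdot(q-p)|\le\varepsilon|q-p|,\qquad p,q\in\Sigma.\tag{2.8}$$

By (2.8) and (2.4), $\xi\cdot\chi(\tau\xi)$ has the sign of $\tau$ for small $\tau$. Every line parallel to $\xi$ and sufficiently near $0$ therefore meets $\Sigma$. So, near $0$, $\Sigma$ is a Lipschitz graph over $\xi^\perp$.

By (2.8), no chord of $\Sigma$ is nearly parallel to $e_1$ or $e_2$. Property 2 and invariance of domain show that $\alpha$ and $\beta$ map this graph homeomorphically onto open subsets of the sphere.

Join two points of $\Sigma$ near $0$ by a path as in Property 3(c). By Property 3(b), the path lies in $\Sigma$, and $\alpha$ and $\beta$ each map it onto the short great-circle arc joining the images of its ends. Hence $\beta\circ(\alpha|_\Sigma)^{-1}$ preserves collinearity near $\alpha(0)$. By (P), there is a nonsingular $M$ with

$$\beta\sim M\alpha\quad\text{on }\Sigma\text{ near }0.$$

*Step 2: the coordinates.* For $p$ near $0$, let $p^*\in\Sigma$ be the point with $\beta(p^*)=\beta(p)$. It depends continuously on $p$, and $0^*=0$. By Properties 3(d) and 3(b), the vectors $e,\alpha(p),\alpha(p^*)$ are linearly dependent. The first two are independent, so $\alpha(p^*)\sim\alpha(p)+t(p)e$ for a continuous function $t$. Thus

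$$\beta(p)\sim M(\alpha(p)+t(p)e).\tag{2.9}$$

Put $P(p)=(\alpha(p),t(p))\in E^{m+1}$. Its first coordinate is positive, so we may define $\varphi$ by $\hat\varphi\sim P$.

If $\varphi(p)=\varphi(q)$, then both $\alpha$ and $\beta$ agree at $p$ and $q$. By Property 2, a nonzero $q-p$ would be nearly parallel to both $e_1$ and $e_2$. Hence $\varphi$ is injective, and is a homeomorphism onto an open set. Let $U$ be the preimage of a small ball about $\varphi(0)$.

*Step 3: segments.* Let $p,q\in U$, and let $r$ lie on a path joining them as in Property 3(c). Put $o_1=(0,1)$ and $o_2=(-e,1)$ in $E^m\times E^1$. Property 3(b), applied from $a$ and from $b$, and (2.9) give

$$P(r)\in\operatorname{span}\{P(p),P(q),o_1\}\cap\operatorname{span}\{P(p),P(q),o_2\}.$$

Since $m+1\ge4$, the vectors $P(p),P(q),o_1,o_2$ are independent for a dense set of pairs $(p,q)$. For those pairs, $\varphi$ maps the path into the line through $\varphi(p)$ and $\varphi(q)$, and the image covers the segment joining them. Passing to limits, we conclude for all $p,q\in U$ that every point of $\varphi^{-1}([\varphi(p),\varphi(q)])$ is between $p$ and $q$.

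*Step 4: the matrix.* Fix $p\in U$. By Step 3 and Property 3(a), $\eta(q,p)$ depends only on $\langle\varphi(q)-\varphi(p)\rangle$. This defines a continuous map of the sphere to itself.

This map is injective. Indeed, if two rays had the same value $v$, their preimages under $\varphi$ would both meet the hyperplane $v\cdot(r-p)=\tau$ for small $\tau>0$. By Property 2 they would meet it at the same point.

By Step 3 and Property 3(b), the map takes short great-circle arcs into great circles. By (P) and connectedness of the sphere, it has the form $u\mapsto\langle A(p)u\rangle$. Normalize $A(p)$ to have Euclidean norm one. It depends continuously on the image directions of $e_1,\dots,e_m,\sum e_i$, and these depend continuously on $p$ by Property 1(a). ∎

**PROPERTY 5.** *The map $\varphi$ is a $C^1$ diffeomorphism, and $A\sim J_\varphi^{-1}$. If $H\subset C^k$, then $\varphi$ is $C^k$.*

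*Proof.* The assertion is local. We may assume that $\varphi(U)$ is a ball and that $h_1,h_2\in H$ have independent gradients throughout $U$.

*Step 1: the scale factor.* For $q\ne r$, define $\rho(q,r)>0$ by

$$A(r)(\varphi(q)-\varphi(r))=\rho(q,r)\,|q-r|\,\eta(q,r).$$

As $q,r\to p$, Property 1(b) gives

$$A(p)(\varphi(q)-\varphi(r))=\rho(q,r)\bigl(q-r+o(|q-r|)\bigr).\tag{2.10}$$

In particular $\rho(p,q)/\rho(q,p)\to1$. We claim also that

$$\rho(q,p)/\rho(r,p)\to1\quad\text{as}\quad|q-p|=|r-p|\to0.\tag{2.11}$$

First let $q-p\perp r-p$. Apply (2.10) to the three sides of the triangle, and divide by $|q-p|$ times the largest of the three factors $\rho$. Every subsequential limit has the form $\rho_1u-\rho_2w=\rho_3(u-w)$, with $u,w$ orthonormal and $\max\rho_i=1$. Hence all $\rho_i=1$. In general, compare $q$ and $r$ with a third point at the same distance from $p$, in a direction orthogonal to both. This proves (2.11).

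Call $p$ *good* if $\mu(p)=\lim_{q\to p}\rho(q,p)$ exists and is finite. By (2.11), convergence along one line suffices. At a good point $\varphi$ is differentiable, with $J_\varphi=\mu A^{-1}$.

*Step 2: level sets.* Let $h$ be $h_1$ or $h_2$, and put $\nu=A^{\mathsf T}\nabla h$. Then

$$\operatorname{sign}(h(p)-h(q))=\operatorname{sign}\bigl(\nu(q)\cdot(\varphi(p)-\varphi(q))\bigr).$$

This follows from (2.3) and (2.7) when the right side is nonzero, and by continuity when it is zero. So $\varphi$ takes each *leaf* $\{h=t\}\cap U$ onto a hyperplane section of the ball. Let $\ell_t$ be the signed distance to that hyperplane, positive on the side where $h>t$. It is an affine function on $E^m$.

Put $t_0=h(p)$, $q=p+\tau\nabla h(p)$ and $t=h(q)$. As $\tau\to0$,

$$\frac{\ell_t(\varphi(p))}{t_0-t}
=\frac{\rho(p,q)\,|p-q|\,\nabla h(q)\cdot\eta(p,q)}{|\nu(q)|\,(t_0-t)}
=(1+o(1))\frac{\rho(q,p)}{|\nu(p)|}.\tag{2.12}$$

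Thus $p$ is good exactly when the left side has a finite limit as $t\to t_0$. On the leaf $h=t_0$, the left side is affine in $\varphi(p)$. Consequently, *if the images of the good points of a leaf affinely span its hyperplane, then every point of the leaf is good, and $\mu/|\nu|$ is affine in $\varphi$ on that leaf.*

*Step 3: every point is good.* For $y$ near $\varphi(p)$ and $t$ near $h(p)$, the foot of the perpendicular from $y$ to the hyperplane lies in the ball. Since the sublevel sets of $h$ are nested, $\ell_t(y)$ is then monotone in $t$. Apply Lebesgue's theorem on monotone functions to $m+1$ affinely independent such points $y$. It follows that $t\mapsto\ell_t$ is differentiable almost everywhere. By (2.12), almost every leaf of $h_1$ consists of good points.

Each leaf of $h_2$ meets two such leaves, in disjoint sections of dimension $m-2$. Their images together span its hyperplane. By Step 2, every point of $U$ is good, and $\mu/|\nu_i|$ is affine in $\varphi$ on every leaf of $h_i$, for $i=1,2$.

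*Step 4: positivity and continuity.* A nonnegative affine function on a relatively open convex set vanishes everywhere or nowhere. If $\mu(p)=0$, then $\mu$ vanishes on the $h_1$-leaf through $p$, and hence on every $h_2$-leaf meeting it. These fill a neighborhood of $p$, on which $\varphi$ would be constant. Thus $\mu>0$.

Choose points $q^1,\dots,q^m$ on the $h_1$-leaf through $p$ with affinely independent images. The implicit function theorem gives curves $q^i(t)$ through them with $h_1(q^i(t))=t$ and $h_2(q^i(t))$ constant. For $r$ near $p$, put $t=h_1(r)$, and let $\lambda_i(r)$ be the barycentric coordinates of $\varphi(r)$ relative to the points $\varphi(q^i(t))$. Then

$$\frac{\mu(r)}{|\nu_1(r)|}=\sum_{i=1}^m\lambda_i(r)\frac{\mu(q^i(t))}{|\nu_1(q^i(t))|}.\tag{2.13}$$

Along each curve, $\mu$ equals $|\nu_2|$ times a fixed affine function of $\varphi$. So (2.13) shows that $\mu$ is continuous, and $\varphi$ is a $C^1$ diffeomorphism.

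Finally, suppose $H\subset C^k$ and $\varphi\in C^j$, where $1\le j<k$. For any $h\in H$ with nonzero gradient, $\ell_t$ is determined by $m$ points moving along $C^j$ curves, so $\langle A^{\mathsf T}\nabla h\rangle$ is $C^j$. Using $m+1$ gradients in general position, we find that $A$ is $C^j$. By (2.13), so is $\mu$. Hence $\varphi\in C^{j+1}$. ∎

Call a pair $(U,\varphi)$ as in Properties 4 and 5 a *chart*. In a chart, each $h\in H$ and its negative are quasi-convex, so $h$ is monotone on segments. Distinct points $p,q,r$ are collinear in a chart exactly when $\eta(q,p)=\pm\eta(r,p)$. By (P), overlapping charts differ locally by projective transformations.

**PROPERTY 6.** *Let $(U,\varphi)$ be a chart, let $x\in D$, and let $T:E^{m+1}\to E^m$ be linear and onto. If $\eta(z,x)\sim T\hat\varphi(z)$ for all $z$ in a nonempty open set $V\subset U$, then this holds for all $z\in U$.*

*Proof.* We may assume $x\notin V$. The positive multiples of $T\hat\varphi(V)$ form an open cone $O$ not containing $0$. The nonzero vectors orthogonal to some member of $O$ form an open cone $X=-X$.

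Let $z\in U$ and suppose $w=T\hat\varphi(z)\ne0$. Consider an $h$ with $\xi=\nabla h(x)\in X$ and $\xi\cdot w>0$. The function $\xi\cdot T\hat\varphi$ vanishes at some $z_0\in V$ and takes both signs arbitrarily near it. By (2.3), $h(z_0)=h(x)$, and $h>h(x)$ just after $z_0$ on the chart segment from $z_0$ to $z$. Monotonicity gives $h(z)>h(x)$. Therefore

$$z\ne x\quad\text{and}\quad\xi\cdot\eta(z,x)\ge0.\tag{2.14}$$

By (B), this holds for every $\xi\in X$ with $\xi\cdot w>0$.

Now take any $\xi$ with $\xi\cdot w>0$. Since $m\ge3$, some $\zeta\ne0$ is orthogonal both to $w$ and to a member of $O$. For large $\tau$, both $\xi\pm\tau\zeta$ lie in $X$. Averaging gives (2.14) for $\xi$. Hence $\eta(z,x)\sim w$.

If $T\hat\varphi(z)=0$, the formula just proved shows that $\eta(\cdot,x)$ takes every direction in each neighborhood of $z$. By Property 1(a), $z=x$. ∎

**THEOREM 1** (Rigidity of kernels). *Let $m\ge3$, and let $\eta(z,x)$ be any kernel on $D$ that is nonzero for $z\ne x$. Suppose that a family $H=-H$ of $C^1$ functions satisfies (2.1) and (B). Then there is a $C^1$ diffeomorphism $\varphi$ of $D$ onto an open subset of $E^m$ such that*

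$$\eta(z,x)\sim J_\varphi(x)^{-1}(\varphi(z)-\varphi(x))\qquad\text{for all }z\ne x.\tag{2.15}$$

*It is unique up to a projective transformation, and is $C^k$ if $H\subset C^k$.*

*Proof.* Normalize $\eta$ as above. Fix a chart $(U_0,\varphi_0)$. For $a\in U_0$ define

$$S_a(y_0,y)=J_{\varphi_0}(a)^{-1}(y-y_0\varphi_0(a)).$$

Say that a chart $(U,\psi)$ is *reached* if there is a nonsingular $L$ with $\eta(z,a)\sim S_aL\hat\psi(z)$ for all $z\in U$ and $a\in U_0$. The initial chart is reached. By (P) and Property 6, any chart meeting a reached chart is reached. Since $D$ is connected, all charts are reached.

The unit vector $\Phi(z)=\langle L\hat\psi(z)\rangle$ does not depend on the choices. For suppose that unit vectors $Y,Y'$ satisfy $S_aY\sim S_aY'$ for all $a\in U_0$. If they were independent, their span would contain every $\hat\varphi_0(a)$. If they were opposite, $Y$ would lie in the kernel of every $S_a$. Both are impossible. We thus obtain a local diffeomorphism $\Phi$ of $D$ into the unit sphere of $E^{m+1}$.

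For each $x$, a chart about $x$ supplies a surjective linear map $T_x$ with

$$\eta(z,x)\sim T_x\Phi(z)\tag{2.16}$$

for $z$ near $x$. Property 6 and connectedness extend this to all $z\in D$. In particular $T_x\Phi(z)=0$ exactly when $z=x$, so $\Phi$ is injective. By (2.3), continuity, and the openness of $\Phi$,

$$\operatorname{sign}(h(z)-h(x))=\operatorname{sign}\bigl(\nabla h(x)\cdot T_x\Phi(z)\bigr)\quad\text{whenever }\nabla h(x)\ne0.\tag{2.17}$$

We claim that $\Phi(D)$ lies in an open hemisphere. Let $K$ be the connected open cone of positive multiples of $\Phi(D)$, and suppose that its convex hull contains $0$. By (F), there are $Y_1,\dots,Y_l\in K$ with sum zero and $l\le m+1$. Being dependent, they lie in the kernel of a nonzero linear form. If $Y_1\sim\Phi(x)$, that form can be written $\xi\cdot T_x$.

Choose $h$ with $\langle\nabla h(x)\rangle$ close to $\langle\xi\rangle$, and project the $Y_i$ orthogonally onto the kernel of $\nabla h(x)\cdot T_x$. The projections still lie in $K$ and sum to zero. By (2.17), they represent points $z_i$ with $h(z_i)=h(x)$. Take $x'$ near $x$ with $h(x')<h(x)$ and $\nabla h(x')\ne0$. By (2.17), the form $\nabla h(x')\cdot T_{x'}$ is positive on all the projections, a contradiction.

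Some linear form is therefore positive on $K$. After a linear change in $E^{m+1}$, we may define $\varphi$ on all of $D$ by $\hat\varphi\sim\Phi$. It is injective and is locally a projective image of a chart, so it is a diffeomorphism of the stated class.

Since $T_x\hat\varphi(x)=0$, (2.16) becomes $\eta(z,x)\sim A(x)(\varphi(z)-\varphi(x))$ with $A(x)$ nonsingular. Property 1(b) gives $A(x)J_\varphi(x)u\sim u$ for every $u$, which proves (2.15). Any two maps satisfying (2.15) have the same collinear triples, so uniqueness follows from (P). ∎

**THEOREM 2** (Converse of the sufficiency theorem).

(a) *Let $m\ge3$ and let $(\Theta,G)$ satisfy (A) and (B). The pair is sufficient if and only if there is a $C^1$ diffeomorphism $\varphi$ of $D$ onto an open set $\Omega\subset E^m$ such that $\theta\circ\varphi^{-1}$ is pseudo-convex for every $\theta\in\Theta$ and $g\circ\varphi^{-1}$ is quasi-convex for every $g\in G$.*

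*This map is unique up to a projective transformation. It is $C^k$ if (B) holds with $C^k$ functions. If some member of $\Theta\cup G$ has compact sublevel sets, then $\Omega$ is convex.*

(b) *On $E^2$ there is a sufficient pair of smooth functions satisfying (A) and (B) for which no such map exists.*

*Proof.* (a) The "if" part is Mangasarian's argument. Work in the new variables. If $z$ is feasible and better than a Kuhn-Tucker point $x$, then the scalar product of the first equation of (1.2) with $z-x$ contradicts (1.3) and (1.4).

Conversely, let the pair be sufficient. Property 0 and Theorem 1 give $\varphi$. By (2.1) and (2.15), every $g\circ\varphi^{-1}$ is quasi-convex.

By (2.3) and (B), the convex cone $C(z,x)$ contains a dense subset of the open half-space $\{\xi\mid\xi\cdot\eta(z,x)<0\}$, and hence all of it. So (2.2) shows that

$$\theta(z)<\theta(x)\quad\text{implies}\quad\nabla\theta(x)\ne0\ \text{ and }\ \nabla\theta(x)\cdot\eta(z,x)\le0.$$

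In the new variables, the open set $\{\theta<\theta(x)\}$ thus lies in a closed half-space, and hence in its interior. This is (1.3).

Any map with the stated properties gives a kernel satisfying (2.1). Since $H$ determines the kernel, uniqueness follows from Theorem 1. Smoothness follows by applying that theorem to $H\cap C^k$.

Finally, let $f$ be a transformed member of $\Theta\cup G$ with compact sublevel sets, and let $x,z\in\Omega$. Move along the segment from $x$ toward $z$ for as long as it lies in $\Omega$. The derivative of $f$ is nonpositive wherever $f>f(z)$. We therefore remain in the compact set $\{f\le\max(f(x),f(z))\}$ and cannot leave $\Omega$.

(b) Give the plane the metric $dr^2+w(r)^2d\vartheta^2$, where $w$ is smooth and convex, $w(r)=r$ near $0$, and $w'(r)=3/2$ for $r\ge1$. This metric is complete and has nonpositive curvature. Let $\Theta$ consist of the squared distances from points. They are smooth and geodesically convex, and satisfy (A).

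For each complete geodesic $c$ parametrized by arc length, let $h_c(p)$ be the parameter of the point of $c$ nearest to $p$. The normal exponential map of $c$ is a diffeomorphism. Hence $h_c$ is smooth, has no critical point, and has as level curves the geodesics perpendicular to $c$. Let $G$ consist of all the $h_c$. Then $G=-G$ and (B) holds.

Along any geodesic, the derivative of $h_c$ vanishes identically or nowhere. Thus (1.3) for $\Theta$ and (1.4) for $G$ hold with $\exp_x^{-1}z$ in place of $z-x$, and the pair is sufficient.

Suppose $\varphi$ existed. By (1.4) for $\pm h_c$, it would take every geodesic into a line. On the strip $r>1$, $-\infty<\vartheta<\infty$, the map

$$\Delta(r,\vartheta)=\tfrac23w(r)\bigl(\cos\tfrac32\vartheta,\ \sin\tfrac32\vartheta\bigr)$$

is a local isometry into the Euclidean plane. By (P) and connectedness, $\varphi=L\circ\Delta$ on the strip for a single projective transformation $L$. Adding $2\pi$ to $\vartheta$ leaves $\varphi$ unchanged and reverses the sign of $\Delta$. This contradicts the injectivity of $L$. ∎

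Mangasarian also showed that Wolfe's duality theorem fails for pseudo-convex programs [12, Theorem 2(b)]. Say that $(\Theta,G)$ has *weak duality* if, in every program (1.1),

$$\theta(z)\ge\theta(x)+\sum y_i(g_i(x)-b_i)$$

whenever $z$ is feasible, $y\ge0$, and $\nabla\theta(x)+\sum y_i\nabla g_i(x)=0$. This stronger requirement has a much shorter converse.

**THEOREM 3.** *Let $m\ge1$ and assume (A) and (B). The pair has weak duality if and only if, after a single $C^1$ change of variables, every $f\in\Theta\cup G$ satisfies*

$$f(z)\ge f(x)+\nabla f(x)\cdot(z-x)\qquad\text{for all }x,z.\tag{2.18}$$

*Proof.* Adding the inequalities (2.18) with weights $1,y_1,\dots,y_n$ gives weak duality.

Conversely, the choice $b_i=g_i(z)$ shows that every stationary point of $\theta+\sum y_ig_i$ minimizes it. The same is true of $k=\sum y_ig_i$ alone. Indeed, if $\nabla k(x)=0$, use (B) to choose a linear combination $k_0$ of members of $H$ with $\nabla(\theta+k_0)(x)=0$. Then $x$ minimizes $\theta+k_0+\tau k$ for every $\tau>0$, and we let $\tau\to\infty$.

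It follows that a linear combination of members of $H$ with a stationary point is constant. Choose $h_1,\dots,h_m\in H$ with independent gradients at one point. Their gradients are then independent everywhere. Put $\varphi=(h_1,\dots,h_m)$.

For $f\in\Theta\cup G$ and $x\in D$, some function $f-\lambda\cdot\varphi$ is stationary at $x$, and hence is minimized there. Together with (A), this shows that $\varphi$ is injective. In the variables $\varphi$ it is exactly (2.18). ∎

## 3. Remarks on the hypotheses

For $m\ge3$, Theorem 2 identifies the maximal sufficient pairs satisfying (A) and (B): they are Mangasarian's pairs, written in arbitrary coordinates. Each of these is maximal because its equality constraints already determine the kernel. Theorem 1 gives the corresponding conclusion for invexity. A nonvanishing kernel not of the form (2.15) must, at some point, leave a whole open set of normals without any $C^1$ equality constraint.

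Neither assumption can simply be omitted. Without (A), take the constants for $\Theta$ and all differentiable functions for $G$.

To see that (B) is needed, take the Riemannian product of the surface in Theorem 2(b) with $E^{m-2}$. Let $\Theta$ consist of the squared distances from points, and $G$ of the squared distances from geodesic segments. These functions are $C^1$ and geodesically convex, so the pair is sufficient and satisfies (A). If $\varphi$ existed, the last paragraph of the proof of Theorem 2(a) would make $\Omega$ convex. The zero sets of the transformed constraints would then be convex, so $\varphi$ would straighten all geodesic segments. The argument of Theorem 2(b), with $\Delta$ extended by the identity on $E^{m-2}$, rules this out. We do not claim that (B) is the weakest assumption under which the theorem holds.

For continuous families, (B) can be checked at one point. Suppose that $h_u\in H$ is indexed by the unit vectors $u$, that $\nabla h_u(x)$ is nonzero and jointly continuous, and that $\nabla h_u(x^0)\sim u$. Since $D$ is connected, the map $u\mapsto\langle\nabla h_u(x)\rangle$ has degree one for every $x$, and is therefore onto.

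## 4. Acknowledgement of sources

The separation argument in Property 0 is standard in the theory of invexity [1], [13], [14]. The use of two viewpoints and a reference surface in Property 4 adapts the plane-plus-parallax construction of projective reconstruction [10]. The exceptional role of the plane is familiar from the theory of Desargues' theorem [3]. The proof of Theorem 3 adapts Nesterov's derivation of convexity [15, §2.1.1], in which the linear functions are given in advance.

## REFERENCES

[1] A. BEN-ISRAEL AND B. MOND, *What is invexity?*, J. Austral. Math. Soc. Ser. B, 28 (1986), pp. 1–9.

[2] N. BOUMAL, C. CRISCITIELLO AND Q. REBJOCK, *Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares*, arXiv:2604.07972, 2026.

[3] H. BUSEMANN, *The Geometry of Geodesics*, Academic Press, New York, 1955.

[4] É. CARTAN, *Leçons sur la géométrie des espaces de Riemann*, Gauthier-Villars, Paris, 1928.

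[5] B. D. CRAVEN, *Invex functions and constrained local minima*, Bull. Austral. Math. Soc., 24 (1981), pp. 357–366.

[6] J.-P. DOIGNON, *Caractérisations d'espaces de Pasch-Peano*, Acad. Roy. Belg. Bull. Cl. Sci., 62 (1976), pp. 679–699.

[7] H. G. EGGLESTON, *Convexity*, Cambridge University Press, Cambridge, 1958.

[8] M. A. HANSON, *On sufficiency of the Kuhn-Tucker conditions*, J. Math. Anal. Appl., 80 (1981), pp. 545–550.

[9] M. A. HANSON AND B. MOND, *Convex transformable programming problems and invexity*, J. Inform. Optim. Sci., 8 (1987), pp. 201–207.

[10] R. HARTLEY AND A. ZISSERMAN, *Multiple View Geometry in Computer Vision*, 2nd ed., Cambridge University Press, Cambridge, 2004.

[11] A. KRISTÁLY, C. LI, G. LÓPEZ-ACEDO AND A. NICOLAE, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl., 170 (2016); arXiv:1408.0591.

[12] O. L. MANGASARIAN, *Pseudo-convex functions*, J. SIAM Control Ser. A, 3 (1965), pp. 281–290.

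[13] D. H. MARTIN, *The essence of invexity*, J. Optim. Theory Appl., 47 (1985), pp. 65–76.

[14] J. E. MARTÍNEZ-LEGAZ, *What is invexity with respect to the same η?*, Taiwanese J. Math., 13 (2009), pp. 753–755.

[15] YU. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[16] T. RAPCSÁK, *Smooth Nonlinear Optimization in $R^n$*, Kluwer, Dordrecht, 1997.

[17] B. SHIFFMAN, *Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball*, Enseign. Math., 41 (1995), pp. 201–215.
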